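# ON THE CONVERGENCE OF SUBGRADIENTS AND STATIONARY POINTS IN OPTIMAL CONTROL OF A SWEEPING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of a sweeping process coupled with an ordinary differential equation. The data are continuously differentiable in the states, and the convex moving set is locally $C^2$-diffeomorphic to a polyhedral cone with nonempty interior. Under the rank condition that the control acts on all active normal directions, we compute the limiting subdifferential of the reduced cost on $L^2$ exactly. It is given by an adjoint system whose jumps are generated by projections onto the active facets.

Under the same condition, the subdifferentials of the catching-up discretizations converge graphically to this set, and so do their computable upper estimates. If the control cost is strongly convex, bounded sequences of discrete stationary points have strong cluster points, and those satisfying the rank condition are stationary. Without this condition, strict local minimizers of the discretized problems can converge to nonstationary points.

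2020 *Mathematics Subject Classification.* Primary: 49J52, 49M25; Secondary: 47J40, 90C33.

*Key words and phrases.* Sweeping process, optimal control, limiting subdifferential, coderivative, graphical convergence, M-stationarity.

## 1. Introduction.

This paper deals with the control system
$$-\dot z(t)+R\dot y(t)\in \mathrm N_{Z(t)}(z(t)),\qquad \dot y(t)=f(t,y(t),z(t))+Bu(t),\tag{1}$$
in which a sweeping process is coupled with a differential equation. Brokate and Krejčí [6] derived optimality conditions for it, and Adam and Outrata [1] proposed a numerical method. In [1] the states are eliminated, so that the state part of the cost becomes a function $J(u)$. The catching-up scheme replaces $J$ by a function $J_k$, and a discrete adjoint equation supplies vectors to a nonsmooth solver. It is proved there that global minimizers converge along a subsequence, and that the set $\mathcal A_k(u)$ generated by the adjoint equation contains the limiting subdifferential $\partial J_k(u)$.

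There is a gap between these two results. A nonsmooth solver finds stationary points, and neither they nor the sets $\mathcal A_k(u)$ have been related to the original problem. There are reasons to doubt that a relation exists. Stewart and Anitescu [19] showed that time stepping for discontinuous equations gives wrong derivatives however small the step is, which is one motivation for switch-detecting methods for sweeping processes [18]. Attouch's theorem on the convergence of subdifferentials [2] and its extensions [14] require convexity or a uniform lower regularity, whereas $J_k$ may have concave kinks.

As far as we know, the expected limit $\partial J(u)$ has not been computed either. Discrete approximations [7, 8] and penalization [6, 17] give necessary conditions for a local minimizer, but not a description of a subdifferential. Brokate and Christof obtained a system equivalent to Bouligand stationarity for the scalar stop operator [4]. They also proved that the vector stop on a polyhedron is directionally differentiable exactly when the polyhedron is non-obtuse [5], so directional derivatives are not available in general. Limiting normals for elliptic obstacle problems were studied in [12, 16].

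We answer both questions for smooth data and for sets $Z(t)$ that are locally diffeomorphic to solid polyhedral cones. This class contains all polyhedra with nonempty interior, and convex sets given by $C^2$ inequalities with independent active gradients. We assume that $(RB)^T$ is injective on the span of the active normals, which is weaker than the full row rank of $B$ and $R$ used in [1, Lemma 4.5]. Theorem 5.3 then states that
$$\partial J(u)=\big(\text{graphical limit of }\partial J_k\big)(u)=\big(\text{graphical limit of }\mathcal A_k\big)(u)=\mathcal A(u),$$
where $\mathcal A(u)$ is given by an explicit adjoint system in continuous time. Nothing is assumed about the angles of $Z(t)$, the number of switches or strict complementarity. Theorem 5.4 deduces the convergence of stationary points for strongly convex control costs.

The phenomenon found in [19] does occur here: the discrete adjoints need not approach the Gâteaux derivative of $J$, even where it exists. Under the rank condition their limits are nevertheless limiting subgradients of $J$. The reason is that an $L^2$-small change of the control can make the continuous trajectory visit the active facets one at a time, in any prescribed order. Such visits approximately reproduce every jump of a discrete adjoint.

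Section 2 states the problem, and Section 3 introduces the adjoint system. In Section 4 we pass to the limit in the discrete subgradients. Section 5 contains the converse construction and the main theorems, and Section 6 gives three examples. Lemmas on products of projections are collected in the Appendix.

We write $\|\cdot\|_p$ and $\|\cdot\|_{1,p}$ for the norms of $L^p$ and $W^{1,p}$ on $[0,T]$, and $\rightharpoonup$ for weak convergence. The polar of a cone $Q$ is $Q^\circ$, and the negative part of a measure $\mu$ is $\mu^-$. The constant $C$ may change from line to line.

## 2. Problem statement and its discretization.

Let $u\in L^2$, $y$ and $z$ take values in $\mathbb R^d$, $\mathbb R^n$ and $\mathbb R^m$, and fix $y(0)=y_0$ and $z(0)=z_0\in Z(0)$. We consider the problem
$$\text{minimize}\quad J(u)+\int_0^TL_2(u(t))\,dt\quad\text{subject to}\quad u(t)\in\Omega\ \text{ a.e.},\tag{2}$$
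where $(y,z)$ solves (1) and
$$J(u):=\int_0^TL_1(t,y(t),z(t))\,dt+L_3(y(T),z(T)).$$
The set $Z(t)$ is given by finitely many inequalities $g_i(t,z)\le0$ with $g_i\in C^2(\mathbb R\times\mathbb R^m)$. We denote the set of active indices by $I(t,z)$ and put $a_i:=\nabla_zg_i$. The following assumptions hold throughout.

- $(H1)$: $Z(t)$ is convex and Lipschitz in $t\in[0,T]$ with respect to the Hausdorff distance.
- $(H2)$: near each $(t_*,z_*)\in\operatorname{gph}Z$ we have $g_i=\langle e_i,\Phi\rangle$ for $i\in I(t_*,z_*)$. Here $\Phi$ is a $C^2$ map into $\mathbb R^m$ with $\Phi(t_*,z_*)=0$ and $E:=\nabla_z\Phi$ nonsingular. The cone $Q:=\{x\mid\langle e_i,x\rangle\le0,\ i\in I(t_*,z_*)\}$ has nonempty interior, and none of its inequalities is redundant.
- $(A1)$: $f$, $\nabla_yf$ and $\nabla_zf$ are continuous, and $|f(t,y,z)|\le C(1+|y|+|z|)$.
- $(A2)$: $L_1$, $\nabla_yL_1$ and $\nabla_zL_1$ are continuous, and $L_3$ is $C^1$.

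**Remark 1.** Assumption $(H2)$ is a polyhedral case of cone reducibility [3]. It holds for every irredundantly described polyhedron with nonempty interior, also when moved by a $C^2$ family of invertible affine maps. It holds as well if the active $a_i$ are linearly independent, because the active $g_i$ can then be completed to a coordinate system.

A *chart* is a small neighborhood as in $(H2)$ on which the remaining $g_i$ are negative, and which $(t,z)\mapsto(t,\Phi(t,z))$ maps diffeomorphically onto the product of an interval and an open ball centered at zero. We take charts so small that $E$ and $E^{-1}$ are bounded and Lipschitz on them. In a chart, a point $z$ and a normal vector $v$ have the coordinates $x=\Phi(t,z)$ and $\nu=E^{-T}v$. We have
$$a_i=E^Te_i,\qquad \mathrm N_{Z(t)}(z)=E^T\mathrm N_Q(x)=\operatorname{cone}\{a_i\mid i\in I(t,z)\}.$$

System (1) is a perturbed sweeping process on $\mathbb R^n\times Z(t)$. For each $u\in L^2$ it has a unique solution, which belongs to $W^{1,2}$ by [10, Theorem 1]. We call $v:=R\dot y-\dot z\in\mathrm N_{Z(t)}(z)$ its *reaction*.

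Take any divisions $0=t_0<\dots<t_k=T$ whose largest step tends to zero, and put $h_j=t_{j+1}-t_j$. Let $U_k\subset L^2$ be the space of the corresponding step functions, with the $L^2$ inner product. For $u\in U_k$ the scheme of [1] reads
$$\begin{aligned}y_j&=y_{j-1}+h_{j-1}\big(f(t_{j-1},y_{j-1},z_{j-1})+Bu_{j-1}\big),\\ v_j&:=R(y_j-y_{j-1})-(z_j-z_{j-1})\in\mathrm N_{Z(t_j)}(z_j),\qquad j=1,\dots,k.\end{aligned}\tag{3}$$
Thus $z_j$ is the projection of $z_{j-1}+R(y_j-y_{j-1})$ onto $Z(t_j)$. We set
$$J_k(u):=\sum_{j=0}^{k-1}h_jL_1(t_j,y_j,z_j)+L_3(y_k,z_k).$$
The piecewise linear interpolants are $y^k$ and $z^k$, and $v^k:=R\dot y^k-\dot z^k$.

**Lemma 2.1.** *For controls in a bounded subset of $L^2$, the states $y^k,z^k$ are bounded in $W^{1,2}$ uniformly in $k$. If $u^k\in U_k$ and $u^k\rightharpoonup u$, then $(y^k,z^k)\to(y,z)$ uniformly and $J_k(u^k)\to J(u)$. If $u^k\to u$ in $L^2$, then also $v^k\to v$ in $L^2$.*

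*Proof.* The assertions on the states are contained in [1, Lemma 2.2 and Theorem 2.3], where the cost plays no role for them. The whole sequence converges by uniqueness, and the convergence of the costs follows.

Let $u^k\to u$. Then $\dot y^k\to\dot y$ and $v^k\rightharpoonup v$ in $L^2$. Consider a compact interval $\Delta$ over which the graph of $z$ lies in one chart, and put $\vartheta:=E^{-1}\partial_t\Phi$ along $z$. The function $s\mapsto\langle\nu(t),x(s)\rangle$ is maximal at $s=t$, so $\langle v,\dot z+\vartheta\rangle=0$. That is,
$$|v|^2=\langle v,R\dot y+\vartheta\rangle\quad\text{a.e.}\tag{4}$$
In the scheme we have $\langle\nu_j,x_j-x_{j-1}\rangle\ge0$. Hence $\langle v^k,\dot z^k+\vartheta\rangle\ge-o(1)|v^k|(1+|\dot z^k|)$ uniformly on $\Delta$, and
$$\limsup_k\int_\Delta|v^k|^2\le\lim_k\int_\Delta\langle v^k,R\dot y^k+\vartheta\rangle=\int_\Delta|v|^2 .$$
So the convergence is strong on $\Delta$. Finitely many such intervals cover $[0,T]$. □

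## 3. Variational analysis and the adjoint system.

Let $\varphi$ be locally Lipschitz on a Hilbert space. A vector $u^*$ is an *$\varepsilon$-subgradient* at $u$ if
$$\liminf_{u'\to u}\frac{\varphi(u')-\varphi(u)-\langle u^*,u'-u\rangle}{\|u'-u\|}\ge-\varepsilon,$$
and a Fréchet subgradient if this holds with $\varepsilon=0$. The *limiting subdifferential* $\partial\varphi(u)$ consists of the weak limits of Fréchet subgradients at points $u_s\to u$. One obtains the same set from $\varepsilon_s$-subgradients with $\varepsilon_s\to0$. The Clarke subdifferential is $\overline\partial\varphi(u)=\operatorname{cl}\operatorname{co}\partial\varphi(u)$. See [15, Theorems 1.89, 2.34 and 3.57]. For a nonconvex set, $\mathrm N$ denotes the limiting normal cone.

Let $v=\sum_{i\in I(t,z)}\lambda_ia_i$ with $\lambda_i\ge0$. The critical cone and the curvature matrix are
$$K(t,z,v):=\mathrm T_{Z(t)}(z)\cap v^\perp,\qquad H(t,z,v):=\sum\lambda_i\nabla^2_zg_i(t,z).$$
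In a chart, $H$ is the Hessian of $\langle\nu,\Phi(t,\cdot)\rangle$ with $\nu$ held fixed. Hence it does not depend on the choice of $\lambda$, and it is locally linear in $v$ with continuous coefficients.

Further, $EK=(Q\cap\nu^\perp)+\mathbb Rx$ and $x\in Q\cap\nu^\perp$. So $E\operatorname{span}K=\operatorname{span}(Q\cap\nu^\perp)$, and
$$q\in\operatorname{span}K(t,z,v)\iff(\nu,Eq)\in\bigcup_{G\text{ a face of }Q}(Q^\circ\cap G^\perp)\times\operatorname{span}G .\tag{5}$$
The union is closed. Therefore the relation on the left is preserved under limits in $(t,z,v,q)$.

For a finite family of nonzero vectors $a_i$, define the polyhedral cones
$$\begin{aligned}D(q)&:=\Big\{\sum\mu_ia_i\ \Big|\ \mu_i=0\text{ if }\langle a_i,q\rangle>0,\ \ \mu_i\ge0\text{ if }\langle a_i,q\rangle<0\Big\},\\ D^\pm(q)&:=\Big\{\sum\mu_ia_i\ \Big|\ \mu_i\langle a_i,q\rangle\le0\text{ for all }i\Big\}\supset D(q).\end{aligned}$$
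Note that
$$|q|^2+|\rho|^2\le|q-\rho|^2\quad\text{for }\rho\in D^\pm(q).\tag{6}$$
The *moves* of the family are the maps
$$P_iq:=q-\frac{\langle a_i,q\rangle}{|a_i|^2}a_i,\qquad P_{i,\theta}q:=q-\theta\,\frac{\min\{\langle a_i,q\rangle,0\}}{|a_i|^2}a_i,\quad\theta\in[0,1].$$
Thus one may always project onto $a_i^\perp$, and one may stop part of the way when starting from the side $\langle a_i,q\rangle<0$. Moves are nonexpansive and fix the origin.

The *orbit* $O(q)$ is the closure of the set of points reached from $q$ by finitely many moves, including $q$ itself. It is invariant under moves, and so
$$\operatorname{dist}(q'',O(q))\le\operatorname{dist}(q',O(q))\quad\text{for }q''\in O(q').\tag{7}$$
A subscript $(t,z)$ on $D$, $D^\pm$ or $O$ refers to the family $a_i(t,z)$, $i\in I(t,z)$.

Now fix $u\in L^2$. We write $I(t)$, $a_i(t)$, $K(t)$, $H(t)$ and $O_t$ for the above objects along its trajectory, and evaluate the derivatives of $f$, $L_1$ and $L_3$ there. The *adjoint system* consists of the equations
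$$\begin{aligned}p(t)&=\pi(t)+R^Tq(t),\\ \pi(t)&=\nabla_yL_3+\int_t^T\big((\nabla_yf)^Tp+\nabla_yL_1\big)\,ds,\\ q(t)&=\nabla_zL_3+\int_t^T\big((\nabla_zf)^Tp+\nabla_zL_1-Hq\big)\,ds+\sum_i\int_t^Ta_i\,d\mu_i+\sum_{\tau\in[t,T]}\rho_\tau\end{aligned}\tag{8}$$
on $(0,T]$ and of three conditions. In (8), the $\mu_i$ are finite signed measures without atoms and $\sum_\tau|\rho_\tau|<\infty$. The function $q$ is left continuous and of bounded variation. With $q(T+):=\nabla_zL_3$, the conditions are:

- $(M1)$: $q(t)\in\operatorname{span}K(t)$ for a.e. $t$.
- $(M2)$: $i\in I(t)$ and $\langle a_i(t),q(t)\rangle\le0$ for $|\mu_i|$-a.e. $t$, and $\langle a_i(t),q(t)\rangle=0$ for $\mu_i^-$-a.e. $t$.
- $(M3)$: $q(\tau)\in O_\tau(q(\tau+))$ for every $\tau\in(0,T]$.

We denote by $\mathcal A(u)\subset L^2$ the set of all $B^Tp$ obtained from solutions of this system.

We conclude the section with two lemmas. The first follows from the known polyhedral formula of Dontchev and Rockafellar by a change of variables.

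**Lemma 3.1.** *If $(r,q)\in\mathrm N_{\operatorname{gph}\mathrm N_{Z(t)}}(z,v)$, then $q\in\operatorname{span}K(t,z,v)$ and $\rho:=r+H(t,z,v)q\in D_{(t,z)}(q)$.*

*Proof.* The map $(z,v)\mapsto(x,\nu)$ is a local $C^1$ diffeomorphism with derivative $(\delta z,\delta v)\mapsto(E\delta z,E^{-T}(\delta v-H\delta z))$. Therefore $(E^{-T}\rho,Eq)$ is a limiting normal to $\operatorname{gph}\mathrm N_Q$ at $(x,\nu)$. By the polyhedral formula [1, (44)], it is a limit of pairs $(\sigma_s,\xi_s)\in K_s^\circ\times K_s$. Here $K_s=\mathrm T_Q(x_s)\cap\nu_s^\perp$ and $(x_s,\nu_s)\to(x,\nu)$ in $\operatorname{gph}\mathrm N_Q$. The first assertion follows from (5).

We have $K_s^\circ=\mathrm N_Q(x_s)+\mathbb R\nu_s$. If $\nu_s$ is written as a nonnegative combination of active $e_i$, those with a positive coefficient are orthogonal to $\xi_s$. Hence $\sigma_s=\sum\mu_ie_i$ over the indices active at $x_s$, where $\langle e_i,\xi_s\rangle\le0$, and $\mu_i\ge0$ if this inequality is strict. For large $s$ these indices are active at $x$, and each nonzero $\langle a_i,q\rangle$ has the same sign as $\langle e_i,\xi_s\rangle$. Thus $E^T\sigma_s$ lies in the closed cone $D_{(t,z)}(q)$, and so does its limit $\rho$. □

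For the stop operator on a fixed polyhedron, the next estimate is due to Desch and Turi [9].

**Lemma 3.2.** *For $u,u'$ in a bounded subset of $L^2$, the corresponding states satisfy*
$$\|y-y'\|_{1,1}+\|z-z'\|_{1,1}\le C\|u-u'\|_1 .$$
*In particular, $J$ is locally Lipschitz.*

*Proof.* By Lemma 2.1 and the lower semicontinuity of the variation, it suffices to treat (3), uniformly for large $k$. Along the segment $u+s(u'-u)$, the vectors $y_j,z_j,v_j$ are Lipschitz in $s$. Fix $s$ at which all of them are differentiable, and denote derivatives by $\delta$.

For each $j$, choose a sequence of other parameters tending to $s$ along which the active set of $z_j$ is a constant set $I'$. Then $I'\subset I(t_j,z_j)$, we have $\langle a_i,\delta z_j\rangle=0$ for $i\in I'$, and $\delta\nu_j\in\operatorname{span}\{e_i\mid i\in I'\}$. Put $H_j:=H(t_j,z_j,v_j)$ and $\rho_j:=-E^T\delta\nu_j$. Differentiating (3) gives
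$$\delta z_j=\delta z_{j-1}+R(\delta y_j-\delta y_{j-1})-H_j\delta z_j+\rho_j,\qquad\rho_j\in D^\pm_{(t_j,z_j)}(\delta z_j),$$
$$|\delta y_j-\delta y_{j-1}|\le Ch_{j-1}\big(|\delta y_{j-1}|+|\delta z_{j-1}|+|\delta u_{j-1}|\big).$$
Since $v^k$ is bounded in $L^2$,
$$\sum_j|H_j|\le C,\qquad|H_j|\le Ch_{j-1}^{1/2}.\tag{9}$$
Now (6) and the discrete Gronwall lemma yield $|\delta y_j|+|\delta z_j|\le C\|\delta u\|_1$. Lemma A.3 gives the same bound for $\sum|\rho_j|$, and hence for the variations of $\delta y$ and $\delta z$. It remains to integrate over $s\in[0,1]$. □

## 4. Limits of discrete subgradients.

We first recall the adjoint equations of [1]. Put $h_k:=0$ and $(\pi_{k+1},q_{k+1}):=\nabla L_3(y_k,z_k)$. For $j=k,\dots,1$, with $p_j=\pi_j+R^Tq_j$ and derivatives taken at $(t_j,y_j,z_j)$, they read
$$\begin{aligned}\pi_j&=\pi_{j+1}+h_j\big((\nabla_yf)^Tp_{j+1}+\nabla_yL_1\big),\\ q_j&=q_{j+1}+h_j\big((\nabla_zf)^Tp_{j+1}+\nabla_zL_1\big)+r_j,\\ (r_j,q_j)&\in\mathrm N_{\operatorname{gph}\mathrm N_{Z(t_j)}}(z_j,v_j).\end{aligned}\tag{10}$$
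Let $\pi^k,q^k,p^k$ equal $\pi_j,q_j,p_j$ on $(t_{j-1},t_j]$, and let $\mathcal A_k(u)\subset U_k$ be the set of all resulting $B^Tp^k$. By [1, Theorem 4.6],
$$\partial J_k(u)\subset\mathcal A_k(u),\qquad\text{hence}\qquad\overline\partial J_k(u)\subset\operatorname{co}\mathcal A_k(u).\tag{11}$$
The factors $h_j$ in [1, (31)] are absorbed by the inner product of $U_k$.

**Lemma 4.1.** *For controls in a bounded subset of $L^2$ and large $k$, the functions $\pi^k,q^k$ are uniformly bounded and have uniformly bounded variation. If $u^k\to u$ in $L^2$ and $u^{*k}\in\mathcal A_k(u^k)$, then a subsequence of $u^{*k}$ converges in $L^2$ to an element of $\mathcal A(u)$.*

*Proof.* By Lemma 3.1,
$$q_j=q_{j+1}+\gamma_j+\rho_j,\qquad\rho_j\in D_{(t_j,z_j)}(q_j),$$
where $\gamma_j:=h_j((\nabla_zf)^Tp_{j+1}+\nabla_zL_1)-H_jq_j$. From (6), (9) and Gronwall's lemma we get $|\pi_j|+|q_j|\le C$. Lemma A.3, applied backward in time, gives $\sum|\rho_j|\le C$. This proves the first assertion.

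Write $\rho_j=\sum_i\mu_{ij}a_i(t_j,z_j)$ with the signs required by $D$, and with $\mu_{ij}=0$ for inactive $i$. By Carathéodory's theorem for cones, we may use linearly independent vectors only. Finitely many charts suffice, and each has finitely many $e_i$. So $\sum_i|\mu_{ij}|\le C|\rho_j|$.

Let $\mu_i^k$ be the measure with masses $\mu_{ij}$ at the points $t_j$. Along a subsequence, $\pi^k$ and $q^k$ converge pointwise by Helly's theorem, $v^k\to v$ a.e. and in $L^2$, and
$$\mu_i^k\to\bar\mu_i,\qquad\sum_i|\mu_i^k|\to\sigma\qquad\text{weakly}^*\text{ on }[0,T].$$
Sum (10) over $t_j\ge t$ and pass to the limit at the points $t$ that are not atoms of $\sigma$. We obtain (8), where $\mu_i$ is the nonatomic part of $\bar\mu_i$ and $\rho_\tau=\sum_ia_i(\tau)\bar\mu_i(\{\tau\})$. At the countably many atoms we define $q$ by (8). Condition $(M1)$ follows from Lemma 3.1 and (5).

Let $t\in(0,T)$ not be an atom of $\sigma$. Given $\varepsilon>0$, there is a neighborhood of $t$ on which $|q^k-q(t)|\le\varepsilon$ for all large $k$. If $i\notin I(t)$ or $\langle a_i(t),q(t)\rangle>0$, then $\mu_i^k$ vanishes on a fixed neighborhood of $t$ for large $k$. If $\langle a_i(t),q(t)\rangle<0$, it is nonnegative there. These properties pass to $\bar\mu_i$ and $\mu_i$. Since countable sets are $|\mu_i|$-null, $(M2)$ follows.

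For $(M3)$, fix $\tau\in(0,T)$ and put $O:=O_\tau(q(\tau+))$. Take $s<\tau<s'$ close to $\tau$ and not atoms of $\sigma$. For the steps between $s$ and $s'$, use the substitution (20) of the Appendix with center $(\tau,z(\tau))$. It gives
$$\hat q_j-\hat\rho_j=\hat q_{j+1}+\epsilon_j,\qquad\hat\rho_j\in D_{(\tau,z(\tau))}(\hat q_j).$$
Lemma A.1 yields $\hat q_j\in O_\tau(\hat q_{j+1}+\epsilon_j)$. By (7),
$$\operatorname{dist}(\hat q_j,O)\le\operatorname{dist}(\hat q_{j+1},O)+|\epsilon_j|.$$
The $W^{1,2}$ bound shows that, over these steps, the quantities $\sum|\gamma_j|$, $\sum|F_j-F_{j+1}|$ and $\max|F_j-\mathrm{Id}|$ are at most $C(s'-s)^{1/2}+o(1)$. By (21) and the bound on $\sum|\rho_j|$, so is $\sum|\epsilon_j|$. In the limit,
$$\operatorname{dist}(q(s),O)\le|q(s')-q(\tau+)|+C(s'-s)^{1/2}.$$
Letting $s\uparrow\tau$ and $s'\downarrow\tau$ gives $q(\tau)\in O$. For $\tau=T$ the same argument starts from $q_{k+1}\to q(T+)$, with $F_{k+1}:=F_k$. □

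The opposite approximation is a standard consequence of the convergence of values, once the compactness from Lemma 4.1 is available.

**Lemma 4.2.** *For every $u^*\in\partial J(u)$ there are $u^k\in U_k$ and $u^{*k}\in\partial J_k(u^k)$ with $u^k\to u$ and $u^{*k}\to u^*$ in $L^2$.*

*Proof.* Let first $u^*$ be a Fréchet subgradient, and let $\varepsilon>0$. On some closed ball $\mathbb B$ around $u$,
$$J(u')-J(u)-\langle u^*,u'-u\rangle\ge-\varepsilon\|u'-u\|_2 .$$
For large $k$, let $u^k$ minimize $J_k-\langle u^*,\cdot\rangle+2\varepsilon\|\cdot-u\|_2$ over $U_k\cap\mathbb B$. Suppose that $u^k\rightharpoonup\hat u$ and $\|u^k-u\|_2\to\ell$ along a subsequence. Comparison with the projection of $u$ onto $U_k$ and Lemma 2.1 give
$$J(\hat u)-J(u)-\langle u^*,\hat u-u\rangle+2\varepsilon\ell\le0 .$$
Hence $2\varepsilon\ell\le\varepsilon\|\hat u-u\|_2\le\varepsilon\ell$, and so $u^k\to u$. By Fermat's rule and the sum rule, $\partial J_k(u^k)$ eventually contains a vector within $2\varepsilon$ of the projection of $u^*$ onto $U_k$. As $\varepsilon$ was arbitrary,
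$$\operatorname{dist}\big((u,u^*),\operatorname{gph}\partial J_k\big)\to0 .$$

The pairs with this property form a strongly closed set. By (11) and Lemma 4.1, the Fréchet subgradients at points near $u$ are bounded in the space of functions of bounded variation. They are thus relatively compact in $L^2$, and their weak limits are strong limits. □

## 5. Exactness of the adjoint system.

We now show that every solution of the adjoint system gives a subgradient. This requires the following rank condition at the control $u$.

- $(CQ)$: $\operatorname{Ker}(RB)^T\cap\operatorname{span}\mathrm N_{Z(t)}(z(t))=\{0\}$ for all $t\in[0,T]$.

It holds at every $u$ if $RB$ has full row rank.

We say that a trajectory $\tilde z$ with reaction $\tilde v$ *visits facet $i$* on $[\alpha,\beta]$, where $\alpha<\beta$, if its active set there is $\{i\}$. The visit is *touching* if $\tilde v=0$ on $[\alpha,\beta]$, and *pressing* if $\tilde v=a_i(t,\tilde z)$ there. The trajectory *exits transversally* at $\beta$ if, for some $c>0$ and all $i\in I(\beta,\tilde z(\beta))$, we have $\frac d{dt}g_i(t,\tilde z(t))\le-c$ a.e. on a right neighborhood of $\beta$.

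**Lemma 5.1.** *Let $(CQ)$ hold at $u$, let $S\subset[0,T]$ have full measure, and let $\Theta\subset(0,T]$ be finite. To each $\tau\in\Theta$ assign a finite list of touching or pressing visits of facets from $I(\tau)$. Then for every $\eta>0$ there are disjoint windows $[\tau-\kappa_\tau,\tau]\subset(0,T]$ with $0<\kappa_\tau<\eta$, and a control $\tilde u$ with*
$$\|\tilde u-u\|_2+\|\tilde v-v\|_2+\|\tilde y-y\|_\infty+\|\tilde z-z\|_\infty\le\eta,$$
*such that the times $t>0$ at which $\tilde z(t)$ lies on the boundary of $Z(t)$ form finitely many disjoint compact intervals of the following two kinds.*

1. *The prescribed visits. Those assigned to $\tau$ lie in $(\tau-\kappa_\tau,\tau)$, in the prescribed order.*
2. *Sliding intervals, which do not meet the windows. On each of them the active set is a constant set $I'$. There is $s\in S$ in the same component of $(0,T)\setminus\Theta$ with $a_i(s)\perp K(s)$ for all $i\in I'$.*

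*The trajectory exits transversally at $0$ and at the end of each prescribed visit.*

*Proof.* In a chart, let $\Pi$ be the orthogonal projection onto $W:=\operatorname{span}\{e_i\}$. If the chart is centered on the trajectory, $(CQ)$ says that $M:=\Pi ERB$ maps onto $W$ at the center. After shrinking the chart, $M$ has a bounded Lipschitz right inverse $M^\dagger$. Divide $[0,T]$ into finitely many intervals, over each of which the graph of $z$ lies in such a chart. These charts depend only on $u$. We first work on one interval $[T',T'']$.

*Step 1: a target in the chart.* For each face $G$ of $Q$, consider the times $t\in S\cap(T',T'')\setminus\Theta$ with $\nu(t)\in\mathrm N_Q(x(t))$ and $Q\cap\nu(t)^\perp=G$. At these times $x(t)\in G$. By Lusin's theorem there are compact sets $S_G$ of such times on which $\nu$ is continuous, and outside whose union the $L^2$ norm of $\nu$ is as small as we wish.

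Take a grid so fine that a closed cell meeting some $S_G$ meets neither another of these sets nor $\Theta\cup\{T',T''\}$. If a cell meets $S_G$ in more than one point, call the convex hull $[\alpha,\beta]$ of the intersection a *$G$-interval*. Consider the function equal to $\nu(\alpha)$ on each such interval and to zero elsewhere. As the grid is refined, it converges in $L^2$ to the restriction of $\nu$ to $\bigcup S_G$, extended by zero.

Complete the $G$-intervals to a division of $[T',T'']$ whose steps do not exceed that of the grid and whose nodes include $\Theta\cap[T',T'']$. The piecewise linear interpolant of $x$ lies in $Q$ and in the ball of the chart. It lies in $G$ on each $G$-interval, and it tends to $x$ in $W^{1,2}$ under refinement. Fix a sufficiently fine grid. For small $\kappa$, let $x^\kappa$ equal the nodal value within distance $\kappa$ of each node and be linear in between. As $\kappa\to0$, it tends to the interpolant in $W^{1,2}$.

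For $\tau\in\Theta\cap(T',T'']$, put $\kappa_\tau=\kappa$ and reserve disjoint compact intervals in $(\tau-\kappa,\tau)$ for the visits. Choose a continuous piecewise linear function $\chi$, with values in the ball of the chart, which lies

- in the relative interior of $G$ on $[\alpha+\kappa,\beta-\kappa]$, for every $G$-interval $[\alpha,\beta]$;
- in the relative interior of facet $i$ during each visit of that facet;
- in $\operatorname{int}Q$ at all other times.

Put $\tilde x:=(1-\theta)x^\kappa+\theta\chi$ with small $\theta>0$. Then $\tilde x$ has the same three properties, because $x^\kappa=x(\tau)$ lies in facet $i$ during the visits assigned to $\tau$. Since $x^\kappa$ is constant there, $\frac d{dt}\langle e_i,\tilde x\rangle$ is a negative constant just after each visit.

Let an initial state with $\tilde z(T')\in Z(T')$ be given. On $[T',T'+\kappa]$, replace $\tilde x$ by the linear function joining $\Phi(T',\tilde z(T'))$ to the interior point $\tilde x(T'+\kappa)$. Set $\tilde\nu=\nu(\alpha)$ on the intervals $[\alpha+\kappa,\beta-\kappa]$, set $\tilde\nu=e_i$ during pressing visits, and set $\tilde\nu=0$ elsewhere. Then $\tilde\nu\in\mathrm N_Q(\tilde x)$.

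We choose first the sets $S_G$, then the grid, then $\kappa$, and finally $\theta$ and a tolerance for the initial state. In this way $(\tilde x,\tilde\nu)$ becomes arbitrarily close to $(x,\nu)$ in $W^{1,2}\times L^2$.

*Step 2: the control.* Solve $\dot{\tilde y}=f+B\tilde u$, $\dot{\tilde z}=R\dot{\tilde y}-E^T\tilde\nu$ with the feedback
$$\tilde u:=u+M^\dagger\Pi\big[\dot{\tilde x}-\partial_t\Phi-E(Rf+RBu-E^T\tilde\nu)\big],$$
where all coefficients are evaluated at $(t,\tilde y,\tilde z)$. If $(\tilde x,\tilde\nu)$ is replaced by $(x,\nu)$, then $(y,z)$ solves this system with $\tilde u=u$. The right-hand side is affine in $(\dot{\tilde x},\tilde\nu)$ with bounded coefficients. Near $(y,z)$ it is Lipschitz in the state, with modulus $C(1+|u|+|\dot{\tilde x}|+|\tilde\nu|)$.

By Gronwall's lemma, for a sufficiently close target and initial state the solution exists on $[T',T'']$, stays in the chart and is uniformly close to $(y,z)$. Consequently $\tilde u$ and $\tilde v=E^T\tilde\nu$ are close to $u$ and $v$ in $L^2$.

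The feedback gives $\frac d{dt}\Pi\Phi(t,\tilde z)=\Pi\dot{\tilde x}$. Hence $g_i(t,\tilde z)=\langle e_i,\tilde x\rangle$ for the constraints of the chart. So $(\tilde y,\tilde z)$ solves (1) and has the contacts of $\tilde x$. A $G$-interval $[\alpha,\beta]$ with $G\ne Q$ yields a sliding interval with $I'=\{i\mid e_i\perp G\}$. We may take $s=\alpha$, since $EK(\alpha)\subset\operatorname{span}G$.

*Step 3: concatenation.* Any accuracy on $[T',T'']$ is thus attained from every feasible initial state within a positive tolerance, and $\tilde z(T'')$ is an interior point. Choose the accuracies from the last interval to the first, each smaller than the tolerance of the following interval, and concatenate the controls. □

**Lemma 5.2.** *If $(CQ)$ holds at $u$, then $\mathcal A(u)\subset\partial J(u)$.*

*Proof.* Fix a solution of the adjoint system and $\varepsilon\in(0,1)$. We show that $B^Tp$ is a $C\varepsilon$-subgradient of $J$ at controls arbitrarily close to $u$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on the data, on $u$ and on the adjoint solution.

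*Step 1: the choice of visits.* Choose $0=\tau_0<\dots<\tau_N=T$ so that the jumps of $q$ at all other times have total size at most $\varepsilon$. We also require that, on each $\Delta_l:=(\tau_{l-1},\tau_l)$ and for each $i$,
$$|\mu_i|(\Delta_l)\le\varepsilon,\qquad\operatorname{osc}_{\Delta_l}\langle a_i,q\rangle\le\varepsilon.\tag{12}$$
Whenever $|\mu_i|(\Delta_l)>0$, use $(M2)$ to assign a visit of facet $i$ to a time $s\in\Delta_l$ with $i\in I(s)$. If $\mu_i^-(\Delta_l)>0$, take $s$ with $\langle a_i(s),q(s)\rangle=0$ and a pressing visit. Otherwise take $s$ with $\langle a_i(s),q(s)\rangle\le0$ and a touching visit.

Let $\tau$ be one of $\tau_1,\dots,\tau_N$. By $(M3)$ there is a chain of moves $q^0=q(\tau+),q^1,\dots,q^{\bar r}$ with $|q^{\bar r}-q(\tau)|\le\varepsilon/N$. Discard moves that do not change the vector, and write $q^r-q^{r-1}=m_ra_{i_r}(\tau)$. We assign to $\tau$ one visit of facet $i_r$ for each move.

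- If the move is $P_{i_r}$, the visit is pressing. Here $\langle a_{i_r}(\tau),q^r\rangle=0$.
- Otherwise it is touching. Here $m_r>0$, and $\langle a_{i_r}(\tau),\cdot\rangle\le0$ at both $q^{r-1}$ and $q^r$.

We order these visits so that their right ends satisfy $\beta_{\bar r}<\dots<\beta_1$.

Apply Lemma 5.1, with $\Theta$ consisting of $\tau_1,\dots,\tau_N$ and the selected times $s$, and with $S$ the set on which $(M1)$ holds. Below, $\eta$ is taken sufficiently small in dependence on all choices made so far.

In the window of $\tau=\tau_l$, put $\tilde q:=q^r$ on $(\beta_{r+1},\beta_r]$, where $\beta_0=\tau$ and $\beta_{\bar r+1}=\tau-\kappa_\tau$. Put $\tilde q:=q$ elsewhere. Then $|\tilde q|\le C$, $\|\tilde q-q\|_2\le\varepsilon$ and $\tilde q(T)=\nabla_zL_3$. Moreover,
$$-d\tilde q=\big((\nabla_zf)^Tp+\nabla_zL_1-Hq\big)dt+\sum_ia_i\,d\mu_i+\sum_{l,r}m_ra_{i_r}(\tau_l)\,\boldsymbol\delta_{\beta_r}+e,\tag{13}$$
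where $\boldsymbol\delta_\beta$ is a Dirac mass and the dependence of the chain on $l$ is suppressed. The measure $e$ consists of the neglected jumps, the jumps at the points $\tau_l-\kappa_{\tau_l}$, and the correction for the nonatomic terms inside these $N$ windows. By the left continuity of $q$, its total variation is at most $3\varepsilon$ for small $\eta$.

We also take $\eta$ so small that $\tilde H:=H(t,\tilde z,\tilde v)$ satisfies $\|\tilde H-H\|_1\le\varepsilon$, and that the $a_i$ and the derivatives of $f,L_1,L_3$ along the two trajectories differ by at most $\varepsilon$.

*Step 2: expansion of the cost.* Let $u'=\tilde u+\delta u$ and $\omega:=\|\delta u\|_2\to0$. Write $\delta y=y'-\tilde y$, and similarly for the other quantities. Terms $o(\omega)$ may depend on $\tilde u$. Lemma 3.2 and (1) give
$$\|\delta y\|_{1,2}+\|\delta z\|_{1,1}+\|\delta v\|_1\le C\omega .$$
For small $\omega$ we have $\delta\dot y=\nabla_yf\,\delta y+\nabla_zf\,\delta z+B\delta u+O(\varepsilon\omega)$, with derivatives taken along $(y,z)$. Expand $L_1$ and $L_3$ in the same way. Integrate by parts using the equation for $\pi$ and (13), and substitute $\delta\dot z=R\delta\dot y-\delta v$. This yields
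$$J(u')-J(\tilde u)=\int_0^T\langle B^Tp,\delta u\rangle\,dt-X_1-X_2-X_3+O(\varepsilon\omega),\tag{14}$$
where
$$X_1=\int_0^T\langle\tilde q,\delta v-\tilde H\delta z\rangle\,dt,\quad X_2=\sum_i\int_0^T\langle a_i,\delta z\rangle\,d\mu_i,\quad X_3=\sum_{l,r}m_r\langle a_{i_r}(\tau_l),\delta z(\beta_r)\rangle .$$
It remains to bound each of these terms above by $C\varepsilon\omega+o(\omega)$.

Fix small disjoint neighborhoods of the contact intervals and of $t=0$. We keep the neighborhoods of visits inside their windows and the others outside all windows. After $0$ and after each visit, they stay within the range of the transversal exit. For small $\omega$, both $z'$ and $\tilde z$ are interior points outside these neighborhoods. Within each neighborhood, only constraints active on the contact interval, or at $t=0$, can be active.

*Step 3: two second-order estimates.* Along any trajectory put $w_i:=\partial_tg_i+\langle a_i,R\dot y\rangle$, so that $\frac d{dt}g_i=w_i-\langle a_i,v\rangle$. We have $\|\delta w_i\|_2\le C\omega$. For fixed $c>0$ it follows that
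$$\int_0^T(|\delta w_i|-c)^+dt\le c^{-1}\|\delta w_i\|_2^2=o(\omega).\tag{15}$$

During a transversal exit, $\tilde v=0$ and $\tilde w_i\le-c$ for the relevant $i$. Write $v'=\sum\lambda_ia_i(t,z')$ with $\lambda_i\ge0$. Pairing $\nu'$ with an interior point of $Q$ shows that $\sum\lambda_i\le C|v'|$. Identity (4) reads $|v'|^2=\sum\lambda_iw_i'$. Hence $|v'|\le C\max_i(|\delta w_i|-c)^+$, and
$$\int|v'|\,dt=o(\omega)\quad\text{over the transversal exits.}\tag{16}$$

On a pressing visit $[\alpha,\beta]$ of facet $i$, we have $\tilde w_i=|a_i(t,\tilde z)|^2\ge c>0$. The function $\varphi:=g_i(t,z'(t))$ satisfies $-C\omega\le\varphi\le0$, and $\dot\varphi\ge c-|\delta w_i|$ a.e. on $\{\varphi<0\}$. For small $\omega$ it must therefore vanish somewhere in $[\alpha,\beta]$. Integrating from its last zero and using (15), we get $\varphi(\beta)=o(\omega)$. On a touching visit we still have $\varphi(\beta)\le0$. Thus, at the end $\beta$ of a visit,
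$$\langle a_i(\beta,\tilde z(\beta)),\delta z(\beta)\rangle\ \begin{cases}=o(\omega)&\text{if it is pressing},\\ \le o(\omega)&\text{if it is touching}.\end{cases}\tag{17}$$

*Step 4: the three terms.* Consider one of the fixed neighborhoods, with its index set $I'$. There
$$\delta v=E(t,z')^T(\nu'-\tilde\nu)+\big(E(t,z')-E(t,\tilde z)\big)^T\tilde\nu=\sum_{i\in I'}\zeta_ia_i(t,z')+\tilde H\delta z+o(\omega).$$
The remainder is uniform in $t$, and the coefficients can be chosen with $\sum|\zeta_i|\le C|\nu'-\tilde\nu|\le C(|\delta v|+|\tilde v||\delta z|)$. Extend the $\zeta_i$ by zero. Then $\sum\|\zeta_i\|_1\le C\omega$ and
$$X_1=\sum_i\int_0^T\zeta_i(t)\langle a_i(t),\tilde q(t)\rangle\,dt+O(\varepsilon\omega).$$
By (12) and the choices in Step 1, the following four cases cover all times.

- Near a sliding interval, $\tilde q=q$ and $\langle a_i(s),q(s)\rangle=0$ at some $s$ in the same $\Delta_l$, by $(M1)$. So $|\langle a_i,\tilde q\rangle|\le\varepsilon$.
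- Near a touching visit, $\zeta_i\ge0$ and $\langle a_i,\tilde q\rangle\le C\varepsilon$.
- Near a pressing visit and up to its end, $|\langle a_i,\tilde q\rangle|\le C\varepsilon$.
- After a pressing visit and near $t=0$, the integral of $|\zeta_i|$ is $o(\omega)$ by (16).

Hence $X_1\le C\varepsilon\omega+o(\omega)$.

The function $\psi_i:=\langle a_i(\cdot),\delta z\rangle$ has variation at most $C\omega$. If $|\mu_i|(\Delta_l)>0$, let $\beta\in\Delta_l$ be the end of the visit chosen for the pair $(l,i)$. Either this visit is pressing or $\mu_i\ge0$ on $\Delta_l$. In both cases (12) and (17) give
$$\int_{\Delta_l}\psi_i\,d\mu_i\le\psi_i(\beta)\mu_i(\Delta_l)+\varepsilon\operatorname{Var}_{\Delta_l}\psi_i\le C\varepsilon\omega\,|\mu_i|(\Delta_l)+\varepsilon\operatorname{Var}_{\Delta_l}\psi_i+o(\omega).$$
Summing, we obtain $X_2\le C\varepsilon\omega+o(\omega)$.

Finally, the numbers $m_r$ were fixed before $\eta$. For small $\eta$, replacing $a_{i_r}(\tau_l)$ by $a_{i_r}(\beta_r,\tilde z(\beta_r))$ therefore changes $X_3$ by at most $\varepsilon\omega$. Since $m_r>0$ for touching visits, (17) gives $X_3\le\varepsilon\omega+o(\omega)$.

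By (14), $B^Tp$ is a $C\varepsilon$-subgradient at $\tilde u$. Letting $\varepsilon$ and $\eta$ tend to zero completes the proof. □

We can now state the main result.

**Theorem 5.3.** *Let $(H1)$, $(H2)$, $(A1)$ and $(A2)$ hold, and let the largest step of the divisions tend to zero. For $u,u^*\in L^2$ consider the following statements.*

1. *$u^*\in\partial J(u)$.*
2. *There are $u^k\in U_k$ and $u^{*k}\in\partial J_k(u^k)$ with $u^k\to u$ and $u^{*k}\to u^*$ in $L^2$.*
3. *Along a subsequence, there are $u^k\in U_k$ and $u^{*k}\in\mathcal A_k(u^k)$ with $u^k\to u$ and $u^{*k}\rightharpoonup u^*$ in $L^2$.*
4. *$u^*=B^Tp$ for a solution of (8) satisfying $(M1)$–$(M3)$.*

*Then $1\Rightarrow2\Rightarrow3\Rightarrow4$. If $(CQ)$ holds at $u$, the four statements are equivalent, and for every sequence $u^k\in U_k$ with $u^k\to u$ in $L^2$,*
$$\sup_{u^*\in\mathcal A_k(u^k)}\operatorname{dist}\big(u^*,\partial J(u)\big)\to0,\qquad\sup_{u^*\in\operatorname{co}\mathcal A_k(u^k)}\operatorname{dist}\big(u^*,\overline\partial J(u)\big)\to0 .\tag{18}$$

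*Proof.* The three implications are Lemma 4.2, (11) and Lemma 4.1. Lemma 5.2 gives $4\Rightarrow1$. If the first limit in (18) failed, Lemma 4.1 would produce an element of $\mathcal A(u)$ at a positive distance from $\partial J(u)$. The second limit follows by taking convex combinations. □

**Remark 2.** The endpoint map $u\mapsto(y(T),z(T))$ is locally Lipschitz and has a finite-dimensional range. Its limiting coderivative is therefore the subdifferential of its scalarization [15, Theorem 1.90]. With $L_1=0$ and linear $L_3$, Theorem 5.3 computes this coderivative under $(CQ)$. For the endpoint map, this is the continuous-time counterpart of [1, Lemma 4.5].

We return to problem (2). Call $u$ *M-stationary* if some $u^*\in\partial J(u)$ satisfies
$$0\in u^*(t)+\partial L_2(u(t))+\mathrm N_\Omega(u(t))\quad\text{a.e.},$$
and *Clarke stationary* if this holds with $u^*\in\overline\partial J(u)$. For a finite convex $L_2$ and a closed convex $\Omega$, every $L^2$-local minimizer with finite cost is M-stationary by the sum rule. It thus satisfies the adjoint system even without $(CQ)$.

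**Theorem 5.4.** *In addition to the standing assumptions, let $\Omega$ be nonempty, closed and convex, and let $L_2:\mathbb R^d\to\mathbb R$ be strongly convex. Let $u^k\in U_k$ be bounded in $L^2$ and satisfy*
$$e^k(t)\in u^{*k}(t)+\partial L_2(u^k(t))+\mathrm N_\Omega(u^k(t))\ \text{ a.e.},\qquad u^{*k}\in\mathcal A_k(u^k),\qquad\|e^k\|_2\to0 .\tag{19}$$
*Then the sequence $u^k$ is relatively compact in $L^2$, and each cluster point at which $(CQ)$ holds is M-stationary. The same is true with $\operatorname{co}\mathcal A_k$ and Clarke stationarity.*

*Conversely, if $\Omega=\mathbb R^d$ and $L_2$ has a Lipschitz gradient, then every M-stationary point is the $L^2$ limit of a sequence satisfying (19).*

*Proof.* By strong convexity, $\Psi:=(\partial L_2+\mathrm N_\Omega)^{-1}$ is single-valued and Lipschitz on $\mathbb R^d$, and (19) says that $u^k=\Psi(e^k-u^{*k})$. By Lemma 4.1, in both versions the $u^{*k}$ are uniformly bounded and have uniformly bounded variation. So every subsequence has a further subsequence with $u^{*k}\to u^*$ and $u^k\to u=\Psi(-u^*)$ in $L^2$. If $(CQ)$ holds at $u$, then (18) gives $u^*\in\partial J(u)$, respectively $u^*\in\overline\partial J(u)$.

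For the converse, apply Lemma 4.2 to $u^*=-\nabla L_2(u)$ and put $e^k:=u^{*k}+\nabla L_2(u^k)$. □

By (11), the theorem applies in particular to stationary points and local minimizers of the discretized problems. The boundedness of $u^k$ is automatic if $\Omega$ is bounded.

## 6. Examples.

In all examples $L_1=0$ and $y_0=0$. The first shows how Theorem 5.3 is compatible with the wrong derivatives of [19].

**Example 1.** Let $Z=\{z\in\mathbb R^2\mid z_2\le0,\ z_1+z_2\le0\}$, so that $a_1=(0,1)$ and $a_2=(1,1)$. Take $T=2$, $R=B=\mathrm{Id}$, $f=(2,1)$, $z(0)=(-2,0)$ and $L_3=z_1-z_2$. For $u=0$ the state slides along the first facet, passes the vertex at $t=1$, and continues along the second facet.

On each facet the tangential part of $q$ is constant, and its normal part vanishes by $(M1)$. Hence $\pi=0$ and $q$ has the form
$$q_\theta=(\theta,0)\ \text{ on }(0,1],\qquad q_\theta=(1,-1)\ \text{ on }(1,2],$$
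with $(\theta,0)\in O_1((1,-1))$. The triangle with vertices $0$, $(1,0)$ and $(1,-1)$ is invariant under moves, so $\theta\in[0,1]$. Conversely, $P_2P_{1,s}$ multiplies $(1,-1)$ by $1-s/2$. Iterating and then applying $P_1$ shows that every $\theta\in[0,1]$ occurs. Therefore
$$\partial J(0)=\{q_\theta\mid\theta\in[0,1]\}.$$

For uniformly small $u$, the vertex is reached at the time $\tau$ with $2\tau+\int_0^\tau u_1=2$, and $J(u)=\int_\tau^2(1+u_1-u_2)$. By density and Lipschitz continuity, $J$ has the Gâteaux derivative $q_{1/2}$ at zero. The algorithm of [1] returns $\theta=0$ if an iterate lands on the vertex, and $\theta=1$ otherwise. Its output never approaches the derivative, but it does approach $\partial J(0)$. The example also shows that M-stationarity does not exclude descent directions.

**Example 2.** Condition $(CQ)$ cannot be omitted. Keep $Z$, $T$, $z(0)$ and $L_3$ from Example 1. Let $u$ be scalar, $\Omega=[-1,1]$, $L_2(u)=u^2/2$, and
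$$\dot y=(2+\chi(t)y_3,\ 1,\ u),\qquad Ry=(y_1,y_2),\qquad\chi(t)=(1/2-t)^+ .$$
Here $RB=0$. With $\psi:=\chi^2/2$, we have $J(u)=1+\frac12\langle\psi,u\rangle$ on an $L^2$-neighborhood of the feasible set. Thus (2) is a strongly convex quadratic problem, and its only Clarke stationary point is $-\psi/2$.

On a uniform mesh with small step $h$, the control shifts the first coordinate of $z$ by $\langle\psi_k,u\rangle$, where $\psi_k\in U_k$ and $\psi_k\to\psi$ uniformly. Let $j$ be the first index with $\xi:=2t_j-2+\langle\psi_k,u\rangle\ge0$. Step $j$ projects $(\xi,h)$ onto $Z$, and so
$$J_k(u)=(\xi-h)^++2-t_j .$$
As a function of $\langle\psi_k,u\rangle$, this is continuous and has slopes $0$ and $1$ on alternating intervals of length $h$.

Given $\theta\in(0,1)$, choose $\theta_k\to\theta$ such that $u^k:=-\theta_k\psi_k$ lies on a convex kink. Near $u^k$ the discrete objective is strongly convex, and its subdifferential at $u^k$ is $[0,1]\psi_k-\theta_k\psi_k$, which contains zero. Hence every $-\theta\psi$ with $\theta\in(0,1)$ is a limit of strict local minimizers, although only $-\psi/2$ is stationary.

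**Example 3.** The orbit in $(M3)$ cannot be replaced by the sign condition $q(\tau)-q(\tau+)\in D(q(\tau))$ familiar from finite dimensions. Let $Z=\{z\mid0\le z_2\le z_1\}$, $T=1$, $R=B=\mathrm{Id}$, $f=-(2,1)$, $z(0)=(2,1)$ and $L_3=-2z_1-z_2$. For $u=0$ the state stays in the interior and reaches the vertex at $t=1$. So $\partial J(0)$ consists of the constant functions with values in $O_1(-(2,1))$.

The cone $-Z$ is invariant under $P_1$ and $P_2$, and the maps $P_{i,\theta}$ act on it as the identity. The orbit is therefore obtained by alternating projections. It consists of the negatives of
$$0,\quad(2,1),\quad2^{-s}(2,0),\quad2^{-s}(1,1),\quad2^{-s}\big(\tfrac32,\tfrac32\big),\quad2^{-s}\big(\tfrac32,0\big),\qquad s=0,1,2,\dots$$
The subdifferential is countably infinite, and only four of its elements satisfy the sign condition.

## Appendix A. Auxiliary lemmas.

In the first two lemmas, the finite family of nonzero vectors $a_i$ is fixed. The first one decomposes a jump involving several constraints into moves involving one constraint at a time.

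**Lemma A.1.** *If $\rho\in D(q)$, then $q\in O(q-\rho)$.*

*Proof.* Let $I_0$ and $I_-$ be the sets of indices with $\langle a_i,q\rangle=0$ and $\langle a_i,q\rangle<0$. Let $P$ be the orthogonal projection onto $\bigcap_{i\in I_0}a_i^\perp$. The powers of $\prod_{i\in I_0}P_i$ converge to $P$ by Halperin's theorem [13]. So $O:=O(q-\rho)$ is invariant under $P$.

Write $\rho=\sum\mu_ia_i$ as in the definition of $D(q)$. For $0\le\lambda_i\le\mu_i$, $i\in I_-$, put
$$x(\lambda):=q-P\sum_{i\in I_-}\lambda_ia_i .$$
The set of $\lambda$ with $x(\lambda)\in O$ is compact. It is nonempty because $x(\mu)=P(q-\rho)$. Take an element minimizing $\sum\lambda_i$. If $\lambda\ne0$, then
$$\sum\lambda_i\langle a_i,x(\lambda)\rangle=\sum\lambda_i\langle a_i,q\rangle-\Big|P\sum\lambda_ia_i\Big|^2<0 .$$
So $\lambda_i>0$ and $\langle a_i,x(\lambda)\rangle<0$ for some $i$. For small $s>0$, a move $P_{i,\theta}$ followed by $P$ gives $x(\lambda)+sPa_i\in O$. This lowers $\lambda_i$ by $s$, a contradiction. Hence $q=x(0)\in O$. □

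The length estimate in the next proof is known, see [11]. We include a short argument.

**Lemma A.2.** *There is a norm $V$ on $\mathbb R^m$ such that $V(q)+|\rho|\le V(q-\rho)$ whenever $\rho\in D^\pm(q)$.*

*Proof.* We claim that the length $\ell=\sum|x_s-x_{s-1}|$ of any finite sequence $x_s=P_{i_s}x_{s-1}$, $s=1,\dots,N$, satisfies
$$\ell^2\le C(|x_0|^2-|x_N|^2).$$
We use induction on the size of the family, the empty family being trivial. We may assume that the $a_i$ are unit vectors spanning the space.

Cut the sequence into consecutive minimal blocks that use every index, followed by a remainder that omits some index. Apart from its last step, each block omits an index. By induction and Pythagoras' theorem, a block or remainder leading from $x$ to $x'$ has length $\ell'$ with $\ell'^2\le C(|x|^2-|x'|^2)$. If there is no block, we are done.

A block meets every hyperplane $a_i^\perp$. So $|\langle a_i,x\rangle|\le\ell'$ for all $i$, and $|x|\le C\ell'$. It follows that each block reduces the norm by a fixed factor smaller than one. Summing a geometric series gives $\ell\le C|x_0|$. The first block gives $|x_0|^2\le C(|x_0|^2-|x_N|^2)$, which proves the claim.

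Let $V(x)$ be $|x|$ plus the supremum of the lengths of such sequences starting at $x$. This is a norm, and $V(P_ix)+|P_ix-x|\le V(x)$. By convexity, the same inequality holds with $P_ix$ replaced by any point of the segment $[x,P_ix]$. Hence $V(x')+|x'-x|\le V(x)$ for all $x'$ in the orbit of $x$ under the family $\{\pm a_i\}$. The cone $D$ of this family is $D^\pm$, so Lemma A.1 completes the proof. □

To handle varying normals, consider points $(t_j,z_j)\in\operatorname{gph}Z$ and vectors satisfying
$$q_j=q_{j-1}+\gamma_j+\rho_j,\qquad\rho_j\in D^\pm_{(t_j,z_j)}(q_j),\qquad j=1,\dots,N .$$
The times $t_j$ need not increase. For points in a chart with center $(t_*,z_*)$, put
$$F_j:=E(t_*,z_*)^{-1}E(t_j,z_j),\qquad\hat q_j:=F_jq_j,\qquad\hat\rho_j:=F_j^{-T}\rho_j .\tag{20}$$
Since $a_i(t_j,z_j)=F_j^Ta_i(t_*,z_*)$, we have $\hat\rho_j\in D^\pm_{(t_*,z_*)}(\hat q_j)$. The same implication holds with $D$ in place of $D^\pm$. For consecutive points in the chart,
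$$\epsilon_j:=\hat q_j-\hat\rho_j-\hat q_{j-1}=F_j\gamma_j+(F_j-F_{j-1})q_{j-1}+(F_j-F_j^{-T})\rho_j .\tag{21}$$

**Lemma A.3.** *Suppose that the points $(t_j,z_j)$ lie in a compact set $\Gamma\subset\operatorname{gph}Z$ and that the polygon through them has length at most $\Lambda$. Then*
$$\sum_j|\rho_j|\le C\Big(|q_0|+\sum_j|\gamma_j|\Big),$$
*where $C$ depends only on $Z$, $\Gamma$ and $\Lambda$.*

*Proof.* Put $M:=|q_0|+\sum|\gamma_j|$. By (6), $|q_j|\le M$ and $|\rho_j|\le M$ for all $j$.

For a point of $\Gamma$, take the norm $V$ that Lemma A.2 associates with its active normals. Choose a chart centered there so small that $V((F-F^{-T})\rho)\le\frac12|F^{-T}\rho|$ for all $\rho$ and all matrices $F$ arising in (20). For consecutive points in this chart, Lemma A.2 and (21) give
$$V(\hat q_j)+\tfrac12|\hat\rho_j|\le V(\hat q_{j-1})+C|\gamma_j|+CM|F_j-F_{j-1}| .$$
Thus the sum of $|\rho_j|$ over any run of consecutive points in the chart is at most $C(1+\Lambda)M$.

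Cover $\Gamma$ by finitely many such charts. Choose $\delta>0$ so that every ball of radius $\delta$ centered in $\Gamma$ lies in one of them. The sequence splits into at most $1+\Lambda/\delta$ runs, each contained in such a ball, and the estimate follows. □
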